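# Learning a Noisy Target with a Slowly Changing Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning from independent noisy examples whose distribution moves by at most γ in total variation at each step, while the Bayes classifier remains a fixed member of a class of VC-dimension $d\ge2$, with $d\gamma\le1$. Under Tsybakov noise with exponent $0\le\alpha<1$, the best achievable excess error after at least $1/\gamma$ examples is $\Theta((d\gamma)^{(2+\alpha)/6})$, with constants depending only on the noise parameters. This rate is attained by minimizing a weighted empirical error, with weights chosen from $d$, γ and the noise parameters. The customary weights do not attain it. Minimizing the error over a window, with exponential forgetting, or with any nonincreasing log-concave weights (breaking ties without further use of the data) has worst-case excess error $\Omega((d\gamma)^{1/(3-\alpha)})$, which is polynomially larger when $0<\alpha<1$. Under Massart noise with margin $b\ge\sqrt{d\gamma}$, the optimal steady-state error is $\sqrt{d\gamma}\,b^{-1/3}$ up to a doubly logarithmic factor. These results follow from bounds that determine the whole learning curve, within one logarithmic factor, for any prescribed bound on the distribution of the noise margin.

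## 1 INTRODUCTION

We ask how accurately a fixed classification rule can be learned from noisy examples whose distribution drifts, and how old examples should be weighted. In medical screening, for instance, the best diagnosis for a given set of measurements may stay the same for years, while the mix of clear and ambiguous cases keeps changing.

Bartlett [Bar92] studied drift of at most γ per step in total variation, first for a fixed noise-free target and then for arbitrary joint distributions of examples and labels. For noisy problems he proposed minimizing the error on a window of recent examples. He closed by suggesting that weighting examples by recency might do better.

Later work appeared to leave little room for such an improvement. For VC-dimension $d$, Barve and Long [BL97] and Long [Lon99] showed that the optimal steady-state excess error has order $(d\gamma)^{1/2}$ without noise and $(d\gamma)^{1/3}$ with arbitrary noise. For a moving target and Massart noise of margin $b$, Ma, Cao, Diakonikolas and Diakonikolas [MCDD26] proved an upper bound of $\sqrt{d\gamma/b}$ up to logarithms, and a matching lower bound for halfspaces when $b^3>d\gamma$.

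Each of these rates balances the drift $n\gamma$ across a window of $n$ examples against the statistical error of that window. Under Tsybakov noise with exponent α, the statistical error is $(d/n)^{1/(2-\alpha)}$ [MN06, HWX26], and the same balance gives $(d\gamma)^{1/(3-\alpha)}$.

We show that, for a fixed target, this balance gives the wrong answer between the two extremes, and we find the right one. The table lists steady-state excess errors. Its last column concerns error minimization with nonincreasing log-concave weights, which include windows and exponential forgetting, under the tie-breaking convention of Section 5.

| Noise | Best strategy | Log-concave weights |
|---|---|---|
| Tsybakov, $0\le\alpha<1$ | $\Theta((d\gamma)^{(2+\alpha)/6})$ | $\Omega((d\gamma)^{1/(3-\alpha)})$ |
| Massart, $b^3\ge d\gamma$ | $\sqrt{d\gamma}\,b^{-1/3}$, up to a $\log\log$ factor | $\Omega(\sqrt{d\gamma}\,b^{-1/2})$ |

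So in this setting weighting improves the exponent, and our lower bound shows exactly how far. For halfspaces, the lower bound holds even if the conditional distribution of the label never changes.

The reason for the new exponent is that a hard problem takes two stages to prepare. An adversary first builds up a large mass of very noisy examples, and then hides a small mass of clean examples among them. The first stage takes much longer than the second, and the learner observes it. Old examples therefore limit how much noise can be assembled, even when they are too old to estimate the current error. An optimal weighting uses both time scales.

In related work, Hanneke and Kpotufe [HK22] study many distributions with a common optimal classifier. They relate the distributions by transfer exponents rather than total variation. Their impossibility result for adaptive learners also hides informative examples among noisy ones. Weighted error minimization under drift is analysed by Mohri and Muñoz Medina [MM12] and by Brock and Nagler [BN26]. The latter observe, for regression, that discrepancy bounds can be pessimistic when the best predictor does not move. Mixtures of forgetting rates have been used experimentally [JS22].

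Section 2 sets up the model and defines the rate. Section 3 gives weightings that attain it, and Section 4 proves the lower bound for all strategies. Section 5 constructs examples that defeat weights with a single time scale. Section 6 lists what remains open.

## 2 DEFINITIONS AND NOTATION

Throughout, $H$ is a class of functions from $X$ to $\{0,1\}$ with VC-dimension $d$, and $t$ is the number of training examples. We assume
$$2\le d\le t,\qquad 0<\gamma\le 1/d .$$
As in [Bar92], all sets and functions that arise are taken to be measurable. Logarithms are natural, $u_+=\max(u,0)$, and $C$ denotes an absolute constant that may change from line to line. For two distributions, $\|P-P'\|=\sup_A|P(A)-P'(A)|$.

### 2.1 NOISE AND DRIFT

**Definition 1 (Noise Profile)** *A noise profile is a nondecreasing function $\phi:(0,1]\to[0,1]$. A distribution $P$ on $X\times\{0,1\}$ has target $f$ and profile φ if its margin*
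$$\operatorname{mar}(x)=P(y=f(x)\mid x)-P(y\ne f(x)\mid x)$$
*is almost surely nonnegative and satisfies $P(\operatorname{mar}(x)<b)\le\phi(b)$ for all $0<b\le1$.*

The profile $\phi\equiv0$ forbids noise, and $\phi\equiv1$ requires only that $f$ be a Bayes classifier. *Massart noise* with margin $b_0$ is the profile equal to 0 on $(0,b_0]$ and to 1 above. *Tsybakov noise* [Tsy04] with exponent $0\le\alpha<1$ and constant $\kappa\ge1$ is the profile $\phi(b)=\min(1,\kappa b^{\alpha/(1-\alpha)})$.

We index examples by age. The example $(x_a,y_a)$ is drawn from $P_a$, independently of the others. Ages $1,\dots,t$ form the training sample, with age 1 the most recent, and age 0 is the example to be predicted.

**Definition 2 (Excess Error)** *A sequence $P_0,\dots,P_t$ is admissible if $\|P_a-P_{a+1}\|\le\gamma$ for $0\le a<t$, and all the $P_a$ have profile φ and the same target $f\in H$. A strategy $Q$, possibly randomized, maps the training sample and $x_0$ to a prediction $\hat y$. Its worst-case excess error is*
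$$R(Q)=\sup\left[\Pr(\hat y\ne y_0)-\Pr(f(x_0)\ne y_0)\right],$$
*where the supremum is over admissible sequences. We write $R^*=\inf_QR(Q)$.*

### 2.2 THE TWO TIME SCALES

**Definition 3** *Let*
$$M=\inf_{0<b\le1}\left\{\phi(b)+\frac{\sqrt{d\gamma}}{b}+\frac{d}{tb^2}\right\},\qquad 
\epsilon=\max\left\{\sqrt{\frac{dM}{t}},\ (d\gamma M)^{1/3}\right\}.$$
*The short time scale, the long time scale and the critical margin are*
$$k=\min\{t,(dM/\gamma^2)^{1/3}\},\qquad K=\min\{t,M/\gamma\},\qquad \beta=\sqrt{\frac{d}{KM}}.$$

Roughly, $M$ is the largest mass of noisy examples that can be assembled without revealing the target. We will show that ε is the learning curve.

**Lemma 4** *These quantities satisfy the following.*

1. $\max(\sqrt{d\gamma},d/t)\le M\le3$.
2. $d\le\min(t,\sqrt{d/\gamma})\le k\le K$, *and* $kM\ge d$.
3. $\epsilon=\sqrt{dM/k}$ *and* $\sqrt{d\gamma}\le\epsilon\le M$. *Also* $k\gamma\le\epsilon$, *with equality if* $k<t$.
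4. $\beta\le1$ *and* $\phi(\beta/2)\le2M$. *If* $2\beta\le1$, *then* $\phi(2\beta)\ge M/4$.

**Proof** The lower bound in (1) holds because $b\le1$. For the upper bound take $b=\max(\sqrt{d\gamma},\sqrt{d/t})$. From $M\ge\sqrt{d\gamma}$ we get
$$\sqrt{d/\gamma}\le(dM/\gamma^2)^{1/3}\le M/\gamma .$$
Together with $tM\ge d$, this gives (2). Substitution then gives (3) and $\beta\le1$.

For the rest of (4), note that $\beta=\max(\sqrt{d\gamma}/M,\sqrt{d/(tM)})$. Any $b$ at which the expression defining $M$ is at most $2M$ satisfies $b\ge\beta/2$, so $\phi(\beta/2)\le\phi(b)\le2M$. Evaluating the expression at $b=2\beta$ gives $M\le\phi(2\beta)+M/2+M/4$. □

## 3 UPPER BOUNDS

Write $\widehat{\mathrm{er}}_n(h)$ for the fraction of the examples of ages $1,\dots,n$ that $h$ misclassifies.

### 3.1 A LAYERED WEIGHTING

**Definition 5 (Layered Strategy)** *Let $n_0=\lfloor k\rfloor$ and $n_j=16^{j-1}\lfloor K\rfloor$ for $j\ge1$. Let $J\ge1$ be the largest index with $n_J\le t$, and put $\lambda_j=2^{-j}\sqrt{n_j}$. A layered strategy predicts with any $\hat h\in H$ that minimizes*
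$$\sum_{j=0}^J\lambda_j\,\widehat{\mathrm{er}}_{n_j}(h).$$

The resulting weights have a high step of length about $k$, a low step of length about $K$, and a tail that decays like $a^{-3/4}$ in the age $a$.

**Theorem 6** *Every layered strategy $Q$ satisfies*
$$R(Q)\le C\epsilon\log(e+1/M).$$
*If $t\ge1/\gamma$, then*
$$R(Q)\le C\epsilon+C\sqrt{d\gamma}\,\log\log\left(e^e+\frac1{d\gamma}\right),\tag{1}$$
*and the last term can be omitted when $\phi\equiv0$.*

Without noise, every consistent hypothesis in $H$ minimizes the layered error. Thus every consistent strategy using $H$ has error $O(\sqrt{d\gamma})$ once $t\ge1/\gamma$. In particular, the logarithm in Theorem 17 of [Bar92] is not needed in the steady state.

Fix an admissible sequence with target $f$. Let $\sigma_a=1$ if $y_a=f(x_a)$, and $\sigma_a=-1$ otherwise. For $n\le t$ and $A\subseteq X$, define
$$\nu_n(A)=\frac1n\sum_{a=1}^n\Pr(x_a\in A),\qquad 
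\hat\rho_n(A)=\frac1n\sum_{a=1}^n\sigma_a1_A(x_a),\qquad \rho_n(A)=E\hat\rho_n(A).$$
Margins are nonnegative, so $\rho_n$ is a measure with $0\le\rho_n\le\nu_n$. The sets $A_h=\{x:h(x)\ne f(x)\}$, for $h\in H$, form a class $\mathcal A$ of VC-dimension $d$ that contains the empty set. Moreover,
$$\widehat{\mathrm{er}}_n(h)-\widehat{\mathrm{er}}_n(f)=\hat\rho_n(A_h).$$

We use three standard facts about a set $V\subseteq\{0,1\}^N$ of VC-dimension at most $d$ that contains 0. Below, the $\xi_a$ are independent uniform signs.

- *Sauer's lemma* [Sau72]: $\log|V|\le d\log(e+eN/d)$.
- *Haussler's packing bound* [Hau95]: the largest size $\mathcal N(r)$ of a subset of $V$ that is $r$-separated in Euclidean distance satisfies $\log\mathcal N(r)\le Cd\log(e+N/r^2)$.
- *Dudley's inequality*, in the moment form obtained by integrating [Ver18, Theorem 8.1.6]: if all vectors in $V$ have norm at most $\sqrt s$, and $|g_a|\le3$, then
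$$\Big\|\max_{u\in V}\sum_a\xi_ag_au_a\Big\|_{L^4}\le C\int_0^{\sqrt s}\sqrt{1+\log\mathcal N(r)}\,dr\le C\sqrt{sd\log(e+N/s)}.\tag{2}$$

The next lemma applies known techniques to non-identical distributions. Part (a) uses offset symmetrization [LRS15, ZH18], and part (b) uses an enlarged ghost sample [SAB93].

**Lemma 7** *Suppose $\nu_n(B)\le q$, and let*
$$G(B,\theta)=E\sup_{A\in\mathcal A}\,(\rho_n-\hat\rho_n-\theta\nu_n)(A\cap B).$$

*(a) If $0<\theta\le4$, then* $G(B,\theta)\le C\dfrac{d}{n\theta}\log\left(e+\dfrac{\theta^2nq}{d}\right)$.

*(b) If $\theta\ge4$ is an integer, then* $G(B,\theta)\le\dfrac{2d}{n}\cdot\dfrac{\log(e+e\theta nq/d)}{\log\theta}$.

**Proof** (a) Put $u_a=1_{A\cap B}(x_a)$ and $g_a=\sigma_a-\theta/2$. The quantity inside the supremum, multiplied by $n$, equals
$$\sum_a\big(E[g_au_a]-g_au_a\big)-\frac\theta2\sum_a\big(Eu_a+u_a\big).$$
By Jensen's inequality we may replace the expectations by an independent copy of the sample. Swapping each example with its copy at random leaves the second sum unchanged. Hence
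$$nG(B,\theta)\le2E\sup_{A}\sum_a\left(\xi_ag_a-\frac\theta2\right)u_a.\tag{3}$$

Condition on the sample, and let $N$ be the number of its points in $B$. Put
$$D=d\log(e+\theta^2N/d),\qquad s_l=2^lD/\theta^2 .$$
Let $W_l\ge0$ be the maximum of $\sum_a\xi_ag_au_a$ over those $A$ with $\sum_au_a\le s_l$. Since $N/s_l\le\theta^2N/d$, Inequality (2) gives $\|W_l\|_{L^4}\le C2^{l/2}D/\theta$. The supremum in (3) is at most
$$W_0+\sum_{l\ge1}\left(W_l-2^{l-2}D/\theta\right)_+ .$$
Since $(w-c)_+\le w^4/c^3$ for $c>0$, the $l$th term has expectation at most $C2^{-l}D/\theta$. The total is at most $CD/\theta$. Finally, $D$ is concave and increasing in $N$, and $EN\le nq$.

(b) Since $\rho_n\le\nu_n$ and $-\sigma_a\le1$,
$$nG(B,\theta)\le E\sup_A\sum_a\big(u_a-(\theta-1)Eu_a\big).$$
For each $a$, draw θ independent points from the distribution of $x_a$, and choose one uniformly to be $x_a$. Let $c_a$ count those that lie in $A\cap B$. By Jensen's inequality, the right side is at most $E\sup_A\sum_a(2u_a-c_a)$.

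Condition on all $\theta n$ points. For fixed $A$, the $u_a$ are independent Bernoulli variables with means $c_a/\theta$. With $\eta=\frac12\log\theta\ge\log 2$,
$$Ee^{\eta(2u_a-c_a)}\le2^{-c_a}(1+c_a)\le1 .$$
If $N$ of the points lie in $B$, Sauer's lemma therefore bounds the conditional expectation of the supremum by $\eta^{-1}d\log(e+eN/d)$. Now use concavity and $EN\le\theta nq$. □

We next let the penalty vary over the domain.

**Lemma 8** *Let $v\ge d/n$ and $\theta=\sqrt{d/(nv)}$. For $\tau:X\to[0,\infty)$, put*
$$\Gamma=E\sup_{A\in\mathcal A}\left[(\rho_n-\hat\rho_n)(A)-\int_A\tau\,d\nu_n\right].$$

*(a) If $\nu_n\{\tau<\theta\}\le v$, then $\Gamma\le C\sqrt{dv/n}\,\log(e+1/v)$.*

*(b) If $\nu_n\{\tau<u\theta\}\le vu^4$ for every $u\ge1$, then*
$$\Gamma\le C\sqrt{dv/n}+C\frac dn\log\log(e^e+1/v).$$
*The last term can be omitted when there is no noise.*

**Proof** We partition $X$ into cells and bound the supremum on each cell separately. Note that $\theta\le1$ and $\theta v=d/(n\theta)=\sqrt{dv/n}$.

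The cell $B=\{\tau<\theta\}$ contributes at most $\theta v+G(B,\theta)\le C\sqrt{dv/n}$. Applying Lemma 7(a) to its complement, with $q=1$, proves (a).

For (b), split the complement further. For each $l\ge0$ with $2^l\theta<4$, the cell
$$\{2^l\theta\le\tau<\min(2^{l+1}\theta,4)\}$$
has mass at most $16^{l+1}v$. By Lemma 7(a) with penalty $2^l\theta$, it contributes at most $C2^{-l}(l+1)\sqrt{dv/n}$. These contributions sum to at most $C\sqrt{dv/n}$.

It remains to treat $\{\tau\ge4\}$. Without noise, $\hat\rho_n\ge0$, so this set contributes at most zero. In general, put $T_l=4^{2^l}$, and let $L\ge0$ be the least integer with $vT_L\ge1$. Use the cells $\{T_l\le\tau<T_l^2\}$ for $l<L$, and $\{\tau\ge T_L\}$ for $l=L$.

Cell $l$ has mass at most $q_l=v(T_l^2/\theta)^4$; for $l=L$ this is because $q_L\ge1$. Since $nq_l/d=T_l^8\theta^{-6}$, Lemma 7(b) with penalty $T_l$ bounds its contribution by
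$$C\frac dn\left(1+2^{-l}\log\frac1\theta\right).$$
Sum over $l$, using $L+1\le C\log\log(e^e+1/v)$ and $(d/n)\log(1/\theta)\le d/(n\theta)$. □

**Proof (of Theorem 6)** Define the measure $\Pi=\sum_{j=0}^J\lambda_j\rho_{n_j}$, and let $\hat A=A_{\hat h}$. Comparing $\hat h$ with $f$ gives $\sum_j\lambda_j\hat\rho_{n_j}(\hat A)\le0$. Since $\sum_i\lambda_i/(4\sqrt{n_i})\le1/2$, it follows that
$$\frac12\Pi(\hat A)\le\sum_{i=0}^J\lambda_i\sup_{A\in\mathcal A}\left[(\rho_{n_i}-\hat\rho_{n_i})(A)-\frac{\Pi(A)}{4\sqrt{n_i}}\right].\tag{4}$$

The main step is to show that long windows control the variance of short ones. We claim that, for $0\le i\le J$, $1\le j\le J$ and every $A\subseteq X$,
$$\nu_{n_i}(A)\le16^jM+12\cdot2^{-j}\sqrt{M/d}\;\Pi(A).\tag{5}$$
Separating the points of margin less than $\beta/2$ and using Lemma 4(4), we have, for every $n\le t$,
$$\nu_n(A)\le2M+2\rho_n(A)/\beta.\tag{6}$$
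Let $j'=\max(i,j)$. The drift bound gives
$$\nu_{n_i}(A)\le\nu_{n_{j'}}(A)+n_j\gamma,\qquad n_j\gamma\le16^{j-1}M .$$
Also $\rho_{n_{j'}}\le\Pi/\lambda_{j'}\le\Pi/\lambda_j$, and
$$\beta\lambda_j=\beta\,2^{j-2}\sqrt{\lfloor K\rfloor}\ge2^{j-2}\sqrt{d/(2M)}.$$
Applying (6) with $n=n_{j'}$ proves (5). If $t\ge1/\gamma$, then (5) also holds for all $j>J$, because then $16^jM\ge n_j\gamma>1$.

Fix $n=n_i$. Put $v=10^4M$ and $\theta=\sqrt{d/(nv)}$. Since $n\ge k/2$, Lemma 4(2) gives $v\ge d/n$. Let τ be the density, with respect to $\nu_n$, of the absolutely continuous part of $\Pi/(4\sqrt n)$. The $i$th supremum in (4) then has expectation at most the quantity Γ of Lemma 8.

Given $u\ge1$, choose $j\ge1$ with $u\le2^j\le2u$. Let $A$ be the set $\{\tau<u\theta\}$, minus a $\nu_n$-null set that carries the singular part of Π. Then $\Pi(A)\le4\sqrt n\,u\theta\,\nu_n(A)$. Whenever (5) holds for this $j$, it gives
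$$\nu_n(A)\le16u^4M+0.48\,\nu_n(A),$$
and hence $\nu_n\{\tau<u\theta\}\le32u^4M\le vu^4$.

The case $u=1$ needs only $j=1$, so Lemma 8(a) always applies. Since $\sum_i\lambda_i/\sqrt{n_i}\le2$, Inequality (4) yields
$$E\,\Pi(\hat A)\le C\sqrt{dM}\log(e+1/M).$$
When $t\ge1/\gamma$, Lemma 8(b) applies and yields
$$E\,\Pi(\hat A)\le C\sqrt{dM}+C\frac d{\sqrt k}\log\log(e^e+1/M),$$
without the last term if $\phi\equiv0$.

The excess error of a fixed hypothesis changes by at most $2\gamma$ per step. So the excess error of $\hat h$ under $P_0$ is at most
$$\rho_{n_0}(\hat A)+2k\gamma\le\Pi(\hat A)/\sqrt{n_0}+2\epsilon .$$
Both bounds now follow from $\sqrt{dM/k}=\epsilon$. For (1), we also use $M\ge\sqrt{d\gamma}$ and the fact that $k\ge\sqrt{d/\gamma}$ when $t\ge1/\gamma$. □

### 3.2 ONE WEIGHTING FOR ALL NOISE PROFILES

At a polylogarithmic cost, the learner need not know φ. The next strategy gives an example of age $a$ a weight of order $(a+\sqrt{d/\gamma})^{-1/2}$, up to age about $1/\gamma$.

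**Theorem 9** *Suppose $t\ge1/\gamma$. Let $n_j=2^j\lfloor\sqrt{d/\gamma}\rfloor$, and let $J$ be the largest index with $n_J\le1/\gamma$. If $Q$ predicts with a minimizer over $H$ of $\sum_{j=0}^J\sqrt{n_j}\,\widehat{\mathrm{er}}_{n_j}(h)$, then for every noise profile,*
$$R(Q)\le C\epsilon\log^3\frac{e}{d\gamma}.$$

**Proof** Put $\Pi=\sum_j\sqrt{n_j}\rho_{n_j}$. Inequality (4) holds with $\lambda_i=\sqrt{n_i}$ and with penalty $\Pi(A)/(2(J+1)\sqrt{n_i})$.

Since $\sqrt{d/\gamma}\le k\le K\le3/\gamma$, each of the intervals $[k/6,k]$ and $[K/6,K]$ contains a window length. Apply (6) to the longer of $n_i$ and a window in $[K/6,K]$. As in the proof of (5), we obtain
$$\nu_{n_i}(A)\le3M+5\sqrt{M/d}\;\Pi(A).$$
Take $v=400(J+1)^2M$, and define θ and τ as before, using the new penalty. The same argument gives $\nu_{n_i}\{\tau<\theta\}\le6M\le v$. Lemma 8(a) then shows that
$$E\,\Pi(\hat A)\le C(J+1)^2\sqrt{dM}\log(e+1/M).$$
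Finish as before, using the window in $[k/6,k]$ and $J+1\le C\log(e/(d\gamma))$. □

## 4 LOWER BOUNDS

Theorem 18 of [Bar92] moves probability onto a shattered set along a linear ramp. We superimpose two ramps, a long noisy one and a short clean one, and apply Assouad's method of testing one coordinate at a time.

Put $\ell=d-1\ge d/2$, and let $\{z_0,z_1,\dots,z_\ell\}$ be shattered by $H$. For $\omega\in\{0,1\}^\ell$, choose $f_\omega\in H$ with $f_\omega(z_0)=0$ and $f_\omega(z_i)=\omega_i$ for $i\ge1$. Given $0<b\le1$, let $P_\omega[m,s]$ be the following mixture.

- With probability $m$, draw a *noisy* example: choose $i\in\{1,\dots,\ell\}$ uniformly, and give $z_i$ the label $\omega_i$ with probability $(1+b)/2$.
- With probability $s$, draw a *clean* example: choose $i$ in the same way, and output $(z_i,\omega_i)$.
- Otherwise, output $(z_0,0)$.

The margin is 1 at $z_0$ and at least $b$ at the other points. So $P_\omega[m,s]$ has target $f_\omega$, and it has profile φ provided that $b=1$ or $m+s\le\phi(b)$. Also,
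$$\|P_\omega[m,s]-P_\omega[m',s']\|\le|m-m'|+|s-s'| .$$

**Theorem 10** *For every class $H$, every noise profile and every strategy $Q$,*
$$R(Q)\ge\epsilon/1024 .$$

**Proof** Let $b=\min(1,2\beta)$, $m=M/64$ and $s=\epsilon/64$, so that $s\le m$. Put
$$m_a=(m-a\gamma/2)_+,\qquad s_a=(s-a\gamma/2)_+,\qquad P_a=P_\omega[m_a,s_a].$$
Since $m+s\le M/32$, Lemma 4(4) shows that this sequence is admissible. Note that $s_a\le(s/m)m_a$. By the definition of $K$ and Lemma 4(3),
$$\sum_{a=1}^tm_a\le m\min(t,m/\gamma)\le mK,\qquad 
\sum_{a=1}^ts_a\le s\min(t,s/\gamma)\le sk .$$

Suppose that ω and ω′ differ only in coordinate $i$. The affinity of two discrete distributions is $\sum_z\sqrt{P(z)P'(z)}$. If $m_a=0$, the two distributions at age $a$ coincide. Otherwise $z_i$ has mass $p=(m_a+s_a)/\ell$ and margin $u=(bm_a+s_a)/(m_a+s_a)$, and the affinity is
$$1-p+p\sqrt{1-u^2}\ge1-pu^2 .$$
Here
$$\ell pu^2=\frac{(bm_a+s_a)^2}{m_a+s_a}\le2b^2m_a+\frac{2s}{m}s_a .$$
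The factor $s/m$ measures how well the noisy examples hide the clean ones. Summing the right side over $a$ gives at most
$$8\beta^2mK+\frac{2s^2k}{m}=\frac d8+\frac d{32}\le\frac\ell2 .$$

Affinity is multiplicative over independent examples, and $\prod_a(1-c_a)\ge1-\sum_ac_a$ for $c_a\in[0,1]$. So the two distributions $\mathbf P,\mathbf P'$ of the training sample have affinity at least $1/2$. By the Cauchy–Schwarz inequality,
$$\sum\min(\mathbf P,\mathbf P')\ge\frac12\left(\sum\sqrt{\mathbf P\mathbf P'}\right)^2\ge\frac18 .$$

It follows that, for uniformly random ω, the prediction of $Q$ at $z_i$ differs from $\omega_i$ with probability at least $1/16$. Such a prediction adds $(bm+s)/\ell$ to the excess error under $P_0$. Summing over $i$, the excess error averaged over ω is at least $s/16=\epsilon/1024$. □

In this construction the noise level at $z_i$ varies with time. That can be avoided when the shattered points can be replaced by large sets.

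**Theorem 11** *Suppose there are disjoint infinite sets $Y_0,\dots,Y_\ell\subseteq X$ such that, for each ω, some $f_\omega\in H$ equals 0 on $Y_0$ and $\omega_i$ on $Y_i$ for $i\ge1$. Then Theorem 10 remains true for admissible sequences in which the conditional distribution of $y$ given $x$ is the same at all ages.*

Halfspaces in $\mathbb R^{d-1}$ have this property: take small balls around the vertices of a simplex.

**Proof** Let $N>t$. Choose $z_0\in Y_0$, choose $2N$ points in each other $Y_i$, and split each of these sets uniformly at random into two halves. In the construction of Theorem 10, replace a noisy occurrence of $z_i$ by a uniform point of the first half, and a clean occurrence by a uniform point of the second half. For every split, the resulting sequence is admissible. The margin is $b$ on the first halves and 1 elsewhere, whatever the age.

Condition on the indices $i$, the types and the labels of all $t+1$ examples. Except with probability at most $(t+1)^2/N$, no point other than $z_0$ is repeated. Given that there is no repetition, symmetry shows that the points seen in each $Y_i$ form a uniformly random sequence of distinct points from the $2N$, independently for different $i$. This distribution does not depend on the types or on ω.

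A strategy for the original problem can therefore simulate $Q$, by replacing each occurrence of $z_i$, $i\ge1$, with a random unused one of the $2N$ points. Averaged over ω and the splits, the two mistake probabilities differ by at most $(t+1)^2/N$. The error of the target is the same in both problems. Apply the averaged bound from the proof of Theorem 10, and let $N\to\infty$. □

**Corollary 12** *(a) For Tsybakov noise, with implied constants depending only on α and κ,*
$$\epsilon\asymp\left(\frac dt\right)^{\frac1{2-\alpha}}+(d\gamma)^{\frac13}\left(\frac dt\right)^{\frac{\alpha}{6-3\alpha}}+(d\gamma)^{\frac{2+\alpha}6}.\tag{7}$$
*For all $t\ge d$, $R^*$ has this order up to a factor $\log(e+t/d)$. For $t\ge1/\gamma$,*
$$R^*=\Theta\left((d\gamma)^{(2+\alpha)/6}\right).$$

*(b) For Massart noise with margin $b_0\ge\sqrt{d\gamma}$, and $t\ge1/\gamma$,*
$$\frac{\sqrt{d\gamma}}{1024\,b_0^{1/3}}\le R^*\le C\sqrt{d\gamma}\left(b_0^{-1/3}+\log\log\left(e^e+\frac1{d\gamma}\right)\right).$$

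**Proof** (a) Let $r=\max(\sqrt{d\gamma},(d/t)^{1/(2-\alpha)})$. Taking $b=r^{1-\alpha}$ in Definition 3 gives $M\le(\kappa+2)r^\alpha$. For larger $b$, the term $\phi(b)$ is at least $r^\alpha$, and for smaller $b$ one of the other two terms is. Hence $M\asymp r^\alpha$. Now (7) follows from
$$(d/t)^{1/(2-\alpha)}\le\sqrt{dr^\alpha/t}\le r,\qquad \sqrt{d\gamma}\le(d\gamma)^{(2+\alpha)/6}.$$
Apply Theorems 6 and 10, noting that $1/M\le t/d$. When $t\ge1/\gamma$, the third term of (7) dominates. It also absorbs the last term of (1), because $(2+\alpha)/6<1/2$.

(b) Here $\sqrt{d\gamma}/b_0\le M\le2\sqrt{d\gamma}/b_0$, and the same theorems apply. □

For $0<\alpha<1$ and small $d\gamma$, the curve (7) has three phases. It follows the stationary curve down to $(d\gamma)^{1/(3-\alpha)}$, continues to fall at a slower polynomial rate, and then levels off.

A strategy that reads only its latest $n\ge d$ examples is subject to Theorem 10 with $t=n$. To reach the final level it therefore needs $n\gamma=\Omega((d\gamma)^{\alpha/2})$. Over that many steps, the distribution can move by polynomially more than the error being sought.

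## 5 WEIGHTS WITH A SINGLE TIME SCALE

We now show that no tuning of the usual forgetting schemes reaches the optimal rate.

**Definition 13 (Half-Life)** *Weights $1=w_1\ge w_2\ge\dots\ge0$, with $w_a=0$ for $a>t$, have half-life $n$ if $w_n\ge1/2$ and $w_{a+n}\le w_a/2$ for all $a\ge1$. A single-scale strategy predicts with a minimizer over $H$ of*
$$\sum_aw_a1[h(x_a)\ne y_a],$$
*for fixed weights that have a half-life. Its choice among minimizers may be random, but depends on the sample only through the set of minimizers.*

Every nonincreasing log-concave sequence has a half-life. Indeed, if $n$ is the last age with $w_n\ge1/2$, then $w_{a+n}/w_a\le w_{1+n}<1/2$ whenever $w_a>0$. This covers windows and exponential, triangular and Gaussian weights. The weights may depend on $H$, $t$, γ and φ.

**Theorem 14** *Suppose $0<m,b\le1$ satisfy $m\le\phi(b)$ and $m^2b^3\le d\gamma$. Then every single-scale strategy $Q$ has*
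$$R(Q)\ge mb/25000 .$$

**Proof** If $b>1/400$, then $mb\le\sqrt{d\gamma/b}\le20\epsilon$, and Theorem 10 suffices. So assume $b\le1/400$. Let $n$ be the half-life. Then $n\le t$, and
$$\sum_{a'\ge a}w_{a'}\le2nw_a\quad\text{for all }a\ge1.\tag{8}$$
Put
$$p=\min\left\{\frac m{2\ell},\ \frac1{10^4nb^2}\right\}.$$
Let $s=0$ if $p=m/(2\ell)$, and $s=mb/100$ otherwise. With noisy margin $b$, use the admissible sequence
$$P_a=P_\omega[\ell p,\ (s-a\gamma)_+].$$
For either value of $s$, a wrong prediction at $z_i$, $i\ge1$, adds $pb+s/\ell\ge mb/(100\ell)$ to the excess error.

Fix $i\ge1$. Let $S$ be the total weight of the examples at $z_i$ labelled $\omega_i$, minus the total weight of those with the other label. The support is shattered, so the set of minimizers is determined by the signs of the weighted votes at $z_0,\dots,z_\ell$.

Let ω′ differ from ω only in coordinate $i$, and couple their samples by flipping all labels at $z_i$. If $S<0$, the strategy is wrong at $z_i$ under both targets. If $S=0$, the two sets of minimizers coincide, so the two probabilities of being wrong sum to 1. For uniform ω, the strategy is thus wrong at $z_i$ with probability at least $\Pr(S\le0)/2$. We show that
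$$\Pr(S\le0)\ge3/128.\tag{9}$$
Summing over $i$ then gives $R(Q)\ge3mb/25600$, as required.

Generate a noisy label by copying the target with probability $b$, and tossing a fair coin otherwise. Then
$$S=U+\sum_{a\in T}\xi_aw_a,$$
where $T$ is the set of ages of the coin-labelled examples at $z_i$, and $U$ is the weight of the other examples at $z_i$. The signs $\xi_a$ are independent of $(U,T)$.

*Case $np\ge16$.* By (8),
$$EU\le2npb+\frac{s^2}{2\gamma\ell}.$$
If $s>0$, the last term is at most $m^2b^2/(10^4\gamma d)\le1/(10^4b)=npb$. So $EU\le3npb\le0.03\sqrt{np}$, and Markov's inequality gives $\Pr(U>\sqrt{np}/8)\le1/4$.

The size of $T\cap\{1,\dots,n\}$ is binomial with mean at least $np/2\ge8$. By Chebyshev's inequality, it is at least $np/4$ with probability at least $1/2$. On that event,
$$\Sigma^2:=\sum_{a\in T}w_a^2\ge np/16 .$$
Thus $U\le\Sigma/2$ with probability at least $1/4$.

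Given $(U,T)$, the signed sum is symmetric, with variance $\Sigma^2$ and fourth moment at most $3\Sigma^4$. By the Paley–Zygmund inequality, it is at most $-\Sigma/2$ with probability at least $3/32$. This proves (9).

*Case $np<16$.* Since $1/(10^4b^2)\ge16$, we have $p=m/(2\ell)$ and $s=0$. Condition on the smallest age $a\ge1$ at which $z_i$ occurs. If there is none, or if $w_a=0$, then $S=0$.

Otherwise, the label at age $a$ is wrong with probability $(1-b)/2\ge1/4$, independently of the older examples. By (8), the older examples contribute at most $2npb\,w_a\le w_a/2$ to $U$ in expectation. So they contribute at most $w_a$ with probability at least $1/2$. Given this, their signed sum is nonpositive with probability at least $1/2$. When all three events occur, $S\le0$. Hence $\Pr(S\le0)\ge1/16$, which proves (9). □

**Corollary 15** *Every single-scale strategy has $R(Q)=\Omega((d\gamma)^{1/(3-\alpha)})$ under Tsybakov noise. It has $R(Q)=\Omega(\sqrt{d\gamma/b_0})$ under Massart noise with $b_0^3\ge d\gamma$.*

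**Proof** For the first claim, take $b=(d\gamma)^{(1-\alpha)/(3-\alpha)}$ and $m=(d\gamma)^{\alpha/(3-\alpha)}$. For the second, take $m=\sqrt{d\gamma/b^3}$ and let $b$ decrease to $b_0$. The case $b_0=1$ follows from Theorem 10. □

The exponents in Corollaries 12 and 15 differ by
$$\frac{2+\alpha}6-\frac1{3-\alpha}=\frac{\alpha(1-\alpha)}{6(3-\alpha)},$$
which is positive for every $0<\alpha<1$.

## 6 CONCLUSIONS

When the Bayes classifier is fixed and belongs to $H$, the learning curve under drift is $\sqrt{dM/t}+(d\gamma M)^{1/3}$, within a logarithmic factor, for every noise profile. Under Tsybakov noise with $0\le\alpha<1$, the steady state is determined up to constants. A small excess error δ is then attainable exactly when γ is at most of order $\delta^{6/(2+\alpha)}/d$, whereas single-scale strategies require $\gamma=O(\delta^{3-\alpha}/d)$. For fixed targets, this confirms Bartlett's suggestion that weighting can help, and determines the limit of the improvement.

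Two gaps remain: a logarithmic factor before the steady state, and a doubly logarithmic factor in the steady state for profiles such as Massart noise with a constant margin. Our strategies also use the value of γ and require exact minimization of a weighted error. It would be interesting to know whether the same rates can be attained, without extra logarithms, when γ is unknown.
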